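# Breaking Buy Cascades under Random Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Bayesian observational learning with binary signals when agents arrive at random and only purchases are recorded. Buy and not-buy cascades are both permanent in this model, and we ask whether they are equally hard to break. To test this, the agent in slot $n$ privately follows her own signal with a prescribed probability $\epsilon_n$. For independent arrivals with probability $a\in(0,1)$ and $\epsilon_n\to0$, wrong not-buy cascades are eliminated if and only if $\sum\epsilon_n=\infty$, and wrong buy cascades if and only if $\sum\epsilon_n^2=\infty$. The best error bound valid for all late agents is known to have order $1/n$ when $a=1$. We show that it has order $1/\sqrt n$ when $a<1$, and we find the constant. We then determine the optimal order for every renewal arrival process whose hazard rate is bounded away from zero. In this class the order is $1/n$ exactly when the gaps between arrivals are bounded. For gap probabilities decaying like $e^{-t^\beta}$ with $\beta\ge1$, the error exponent is $\max\{1/2,\,1-2^{1-\beta}\}$, so there is a transition at Gaussian tails.**

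## I. Introduction

An on-line store typically displays its sales, but not the visitors who left without buying. Le, Subramanian and Berry [1] built this feature into the herding model of [2], [3]. In their model an agent is present in each time slot with probability $a$, and a refusal looks the same as an absence. They showed that an *information cascade*, in which agents stop using their own signals, starts almost surely and never ends. This holds for buy and not-buy cascades alike.

A central message of [2] is that cascades, although persistent, are fragile. Peres, Rácz, Sly and Stuhl [4] quantified this when all actions are observed. They let agent $n$ be a *revealer*, who simply follows her signal, with probability $\epsilon_n$. A schedule of order $1/n$ then corrects every wrong cascade, and the optimal error probability is asymptotically $\kappa/n$ for an explicit $\kappa$. Variations include agents who misjudge the schedule [5] and revealers whose identities are public [6].

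In this paper we ask: *are the two cascades of [1] equally fragile, and what feature of the arrivals decides this?* A revealer who contradicts a not-buy cascade makes a sale, which everyone sees. A revealer who contradicts a buy cascade merely deletes one point from a random stream of sales. Her influence depends on whether anyone can tell that a customer is missing.

For the arrivals of [1], we show that the two cascades differ sharply. The schedule of [4] still rescues every good item, but it leaves a bad item in a permanent buy cascade with positive probability. With signal quality $p$, the optimal error is asymptotically
$$\frac{2(1-p)}{2p-1}\sqrt{\frac{1-a}{an}}.$$
We then consider renewal arrivals with hazard rate bounded below, and obtain the optimal order from one formula involving the gap distribution and its self-convolution. The orders $1/n$ and $1/\sqrt n$ are the two extremes, and every exponent between them occurs.

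Unrecorded refusals also appear in [7], [8], and other imperfect records in [9], [10]. These works study when cascades occur and how likely they are. Learning from garbled actions with unbounded signals is studied in [11], [12], and [12] gives a learning criterion in terms of Hellinger affinities. To our knowledge, the optimal rate of correction with unrecorded refusals has not been determined before.

We borrow several ideas. Bounding errors by fractional moments of the likelihood ratio follows [4], and the square-summability condition is in the spirit of Kakutani's dichotomy [13]. The dependence on tails parallels sparse mixture detection [14], [15]. Those detection results do not apply directly here, because agents react to a suspicious gap and their reaction can conceal it.

Section II gives the model and Section III its basic properties. Section IV contains the results, and Section V concludes. The longest proof is in the appendices.

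## II. Model

Time slots are indexed by $n=1,2,\dots$. An item has value $V\in\{G,B\}$, with both values equally likely. Buying is correct if $V=G$, and refusing is correct if $V=B$. Each agent has a binary signal that matches $V$ with probability $p\in(1/2,1)$, independently across agents given $V$. Let $q=1-p$. We write $\mathbb P_V$ and $\mathbb E_V$ for probability and expectation given $V$.

Arrivals form a renewal process started at time 0, independent of $V$ and the signals. The gaps have probability mass function $f$ on $\{1,2,\dots\}$. With $\bar F(t)=\sum_{s\ge t}f(s)$, we assume throughout that for some $\eta>0$,
$$f(t)\ge\eta\,\bar F(t)\quad\text{for all }t\ge1. \tag{1}$$
Thus each slot has an arrival with probability at least $\eta$, whatever happened before. The *independent arrivals* of [1] are the case $f(t)=a(1-a)^{t-1}$.

The public history $H_n$ lists which of the first $n$ slots contained a purchase. An agent arriving in slot $n$ is a revealer with probability $\epsilon_n$, independently of everything else. The schedule $\{\epsilon_n\}$ is deterministic and commonly known, but nobody sees who was a revealer. Every other agent is Bayesian. She takes the action most likely to be correct given $H_{n-1}$, her signal and the fact of her own arrival, and she follows her signal at a tie.

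Conditioned on an arrival in slot $n$, let $\mathcal E_n$ be the probability of a wrong action, and let $R_n$ be this probability for a Bayesian agent. Then
$$\mathcal E_n=q\epsilon_n+(1-\epsilon_n)R_n. \tag{2}$$
As in [4], we seek the smallest bound on $\mathcal E_n$ that holds for all large $n$.

## III. Model properties and Bayesian updates

### A. Decision rule and cascades

Define the likelihood ratios
$$\ell_n=\frac{\mathbb P_B[H_n]}{\mathbb P_G[H_n]},\qquad Z_n=\frac1{\ell_n},\qquad \hat\ell_n=\frac{\mathbb P_B[H_{n-1},\text{ arrival at }n]}{\mathbb P_G[H_{n-1},\text{ arrival at }n]}.$$
For independent arrivals, $\hat\ell_n=\ell_{n-1}$. A signal multiplies $\hat\ell_n$ by $q/p$ or $p/q$, so there are three types of slot. The table gives the probability $r_V$ that an arriving agent refuses.

| Type | Condition | A Bayesian agent | $r_G$ | $r_B$ |
|---|---|---|---|---|
| Y | $\hat\ell_n<q/p$ | buys | $q\epsilon_n$ | $p\epsilon_n$ |
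| open | $q/p\le\hat\ell_n\le p/q$ | follows her signal | $q$ | $p$ |
| N | $\hat\ell_n>p/q$ | refuses | $1-p\epsilon_n$ | $1-q\epsilon_n$ |

In every row,
$$r_G\le r_B\le\tfrac pq r_G,\qquad \tfrac qp(1-r_G)\le1-r_B\le1-r_G,\qquad 1-r_B\ge q\epsilon_n. \tag{3}$$
In particular, the same finite histories are possible in both states. We say that a *permanent Y cascade* occurs if all but finitely many slots are Y slots, and likewise for N.

For any $m\ge2$, the first $m$ slots all contain purchases with positive probability. The first two of these slots are open, and the remaining purchases do not lower $Z$. On this event,
$$Z_m\ge(p/q)^2>z_0:=(p/q)^{3/2}. \tag{4}$$

### B. The history between two purchases

Fix a history $H_n$ ending in a purchase. The arrival process restarts at $n$ in both states. Let $T$ be the wait for the next purchase, and call this period a *round*. On $\{T\ge t\}$, the type of slot $n+t$ is determined by $H_n$. We call it slot $t$ of the round and denote its refusal probabilities by $r_V(t)$.

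Conditioned on $H_n$, write
$$Q_V(t)=\mathbb P_V[T\ge t]=\bar F(t)+W_V(t),$$
$$u_V(t)=\mathbb P_V[T\ge t,\text{ arrival at }n+t]=f(t)+v_V(t),$$
$$P_V(t)=\mathbb P_V[T=t]=u_V(t)(1-r_V(t)).$$
The terms $W_V$ and $v_V$ cover the case that someone has already refused in this round.

**Lemma 1.** *In every round:*

1. *On $\{T\ge t\}$, $\hat\ell_{n+t}=\ell_n u_B(t)/u_G(t)$. In particular $\hat\ell_{n+1}=\ell_n$. At the next purchase, $\ell_{n+T}=\ell_nP_B(T)/P_G(T)$.*
2. *$u_V\ge\eta Q_V$ and $v_V\le W_V$.*
3. *$v_G\le v_B$ and $W_G\le W_B$. If slots $1,\dots,t-1$ are Y slots, then $v_G(t)\le\frac qp v_B(t)$ and $W_G(t)\le\frac qp W_B(t)$.*

*Proof.* Part 1 is Bayes' rule, and part 2 follows from (1) and the definitions. Let $\tau_1<\tau_2<\cdots$ be the arrival times measured from $n$. Then
$$W_V(t)=\mathbb E\Big[\mathbf 1\{\tau_1<t\}\prod_{j:\,\tau_j<t}r_V(\tau_j)\Big].$$
The same formula gives $v_V(t)$ if we insert the indicator that $t$ is an arrival time. Part 3 now follows from the table. ∎

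The lemma shows how agents can conceal evidence. Suppose an arrival at $t$ strongly suggests one earlier refusal, so that $u_B(t)/u_G(t)\approx p/q$. If this makes the slot open, then $P_B(t)/P_G(t)\approx1$. A gap of length $t$ then tells later agents almost nothing.

### C. An information theoretic measure of a missing customer

A single refusal merges two gaps into one, which has law $g=f*f$. Refusals at a small rate $\epsilon$ therefore add mass of about $\epsilon g(t)$ to a background of $f(t)$. This suggests the $\chi^2$-type quantity
$$\psi(\epsilon)=\sum_{t\ge1}\frac{\epsilon^2g(t)^2}{f(t)+\epsilon g(t)},$$
where $0/0=0$. Define $\gamma_n>0$ by
$$n\,\psi(\gamma_n)=1. \tag{5}$$
Informally, $\gamma_n$ is the smallest refusal rate that can be noticed in $n$ gaps.

**Lemma 2.** *For $0<\epsilon\le1$ we have $\epsilon^2/2\le\psi(\epsilon)\le\epsilon$. The sequence $\gamma_n$ is well defined and decreasing, $n\gamma_n$ is nondecreasing, and $1/n\le\gamma_n\le\sqrt{2/n}$ for $n\ge2$. Moreover, $\psi(s\gamma_n)\ge s/n$ for $s\ge1$, and $\psi(s\gamma_n)\le s/n$ for $0<s\le1$.*

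*Proof.* Each term of $\psi$ is at most $\epsilon g(t)$, and Cauchy–Schwarz gives $\psi(\epsilon)\ge\epsilon^2/(1+\epsilon)$. Also, $\psi$ is continuous and $\psi(\epsilon)/\epsilon$ is nondecreasing. All the claims follow, using $n\gamma_n=\gamma_n/\psi(\gamma_n)$. ∎

## IV. Analysis and Results

Our lower bounds estimate the probability that $Z_n$ stays above $z_0$ when $V=B$. We use a variant of the standard sine test function for a confined random walk.

**Lemma 3.** *Let $\mu>1/4$. There is a bounded, nondecreasing $C^1$ function $\Phi$ on $(0,\infty)$, positive exactly on $(z_0,\infty)$, such that for $z>z_0$ and $0<x\le2$,*
$$\Phi(zx)\ge\Phi(z)+z\Phi'(z)(x-1)-k(x)(x-1)^2\,\Phi(z). \tag{6}$$
*Here $k\ge0$ is bounded and $\limsup_{x\to1}k(x)\le\mu/2$.*

*Proof.* Let $\Phi(z)=z-z_0$ on $(0,4z_0]$. Continue it in a $C^1$ manner by solving $z^2\Phi''=-\mu\Phi$ up to the first zero of $\Phi'$, and keep it constant afterwards. This zero exists because the solutions have the form $A\sqrt z\sin(\omega\log z+\varphi)$ with $\omega^2=\mu-1/4$. Both $\Phi$ and $z\Phi'$ are bounded.

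If $z\le2z_0$, then $z$ and $zx$ lie in the linear part, and (6) holds for any $k\ge0$. If $z>2z_0$, then $\Phi(z)\ge z_0$, so
$$\frac{\Phi(z)+z\Phi'(z)(x-1)-\Phi(zx)}{\Phi(z)}$$
is uniformly bounded. In this range $\Phi(zw)/\Phi(z)\to1$ uniformly in $z$ as $w\to1$. Since $-z^2\Phi''\le\mu\max(\Phi,0)$ almost everywhere, Taylor's formula bounds the displayed ratio by $(\mu/2+o(1))(x-1)^2$ as $x\to1$, uniformly in $z$. ∎

### A. Independent arrivals

Here we treat the model of [1] with $0<a<1$. Let
$$J=\frac{a(p-q)^2}{1-a},\qquad \Sigma_n=\sum_{j\le n}\epsilon_j^2.$$

**Proposition 1.** *Let arrivals be independent with $0<a<1$. For every schedule with $\epsilon_n\to0$ and $\Sigma_n\to\infty$, we have $-\log R_n\sim J\Sigma_n/8$. Moreover, over all schedules,*
$$\inf_{\{\epsilon_n\}}\ \limsup_{n\to\infty}\sqrt n\,\mathcal E_n=\frac{2q}{p-q}\sqrt{\frac{1-a}{a}}. \tag{7}$$

*Proof.* Assume $\epsilon_n\to0$ and fix $\delta\in(0,1)$. We first show that for large $n$,
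$$c'e^{-(1+\delta)J\Sigma_n/8}\le R_{n+1}\le K'e^{-(1-\delta)J\Sigma_n/8}, \tag{8}$$
where $c',K'>0$ do not depend on $n$.

Let $\alpha_V=a(1-r_V)$ be the purchase probability in slot $n$ given $H_{n-1}$. Then $\mathbb E_G[\sqrt{\ell_n}\mid H_{n-1}]=(1-d_n)\sqrt{\ell_{n-1}}$, where
$$d_n=\tfrac12(\sqrt{\alpha_G}-\sqrt{\alpha_B})^2+\tfrac12(\sqrt{1-\alpha_G}-\sqrt{1-\alpha_B})^2.$$
With $d=a(\sqrt p-\sqrt q)^2/2$, the table gives
$$d_n\ge d\ \text{ (open)},\qquad d_n\ge d\epsilon_n\ \text{ (N)},\qquad d_n=(1+o(1))J\epsilon_n^2/8\ \text{ (Y)}. \tag{9}$$
Hence $d_n\ge(1-\delta)J\epsilon_n^2/8$ for large $n$, whatever the history. The best guess from $H_n$ alone errs with probability
$$\tfrac12\mathbb E_G\min(1,\ell_n)\le\tfrac12\mathbb E_G\sqrt{\ell_n}. \tag{10}$$
This proves the upper bound in (8).

For the lower bound, use Lemma 3 with $\mu=(1+\delta/2)/4$, and fix a large $m$. Let $\mathcal A_n$ be the event that the first $m$ slots contain purchases and $Z_j>z_0$ for $m\le j\le n$. By (4), $\mathbb P_B[\mathcal A_m]>0$.

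For $n>m$, slot $n$ is a Y slot on $\mathcal A_{n-1}$. There the ratio $x=Z_n/Z_{n-1}$ is $1+O(\epsilon_n)$. Under $\mathbb P_B$ it has conditional mean 1 and conditional variance
$$\frac{(\alpha_G-\alpha_B)^2}{\alpha_B(1-\alpha_B)}=(1+o(1))J\epsilon_n^2.$$
Since $\Phi\le0$ on $(0,z_0]$, inequality (6) yields
$$\mathbb E_B[\Phi(Z_n);\mathcal A_n]\ge\mathbb E_B[\Phi(Z_n);\mathcal A_{n-1}]\ge e^{-(1+\delta)J\epsilon_n^2/8}\,\mathbb E_B[\Phi(Z_{n-1});\mathcal A_{n-1}].$$
As $\Phi$ is bounded, we obtain
$$\mathbb P_B[\mathcal A_n]\ge 2c'e^{-(1+\delta)J\Sigma_n/8}. \tag{11}$$
On $\mathcal A_n$, a Bayesian agent in slot $n+1$ buys. This completes (8), which gives the first claim.

Now take $\epsilon_n=\min(1,s/\sqrt n)$ with $s>2/\sqrt J$. By (8), $R_n=o(n^{-1/2})$, so $\sqrt n\,\mathcal E_n\to qs$. Conversely, suppose a schedule has $\limsup\sqrt n\,\mathcal E_n<qs$ for some $s<2/\sqrt J$. By (2), $\epsilon_n\le s/\sqrt n$ eventually, so $\Sigma_n\le s^2\log n+O(1)$. For small $\delta$, (8) then gives $\sqrt nR_n\to\infty$, a contradiction. The infimum is therefore $2q/\sqrt J$. ∎

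For $p=0.7$, the optimal error in [4] is about $7.15/n$. If agents are present in only half of the slots, (7) gives $1.5/\sqrt n$. The next result shows that buy cascades are responsible for this loss.

**Proposition 2.** *Let arrivals be independent with $0<a<1$, and let $\epsilon_n\to0$.*

1. *Suppose $V=G$. If $\sum\epsilon_n=\infty$, a permanent Y cascade occurs almost surely. Otherwise a permanent N cascade has positive probability.*
2. *Suppose $V=B$. If $\sum\epsilon_n^2=\infty$, a permanent N cascade occurs almost surely. Otherwise a permanent Y cascade has positive probability.*

*Proof.* 1) Let $\sum\epsilon_n=\infty$. Under $\mathbb P_G$, the process $\sqrt{\ell_n}\exp(\sum_{j\le n}d_j)$ is a nonnegative supermartingale, so it converges. On $\{\sum d_n=\infty\}$ this forces $\ell_n\to0$, which gives a permanent Y cascade.

On $\{\sum d_n<\infty\}$, there are finitely many open slots by (9). By (3), one slot changes $\ell_n$ by a factor in $[q/p,p/q]$, so Y and N slots cannot be adjacent. The type is thus eventually constant, and (9) rules out N.

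Now let $\sum\epsilon_n<\infty$, and consider the history with no purchases. Along it $\ell_n$ never decreases, and each open slot multiplies it by $(1-aq)/(1-ap)>1$. All late slots are therefore N slots. This history has positive probability because $\prod(1-ap\epsilon_n)>0$.

2) If $\Sigma_n\to\infty$, then $\mathbb E_B\sqrt{Z_n}=\mathbb E_G\sqrt{\ell_n}\to0$ by (9). The nonnegative $\mathbb P_B$-martingale $Z_n$ therefore converges to 0. If $\Sigma_n$ is bounded, (11) shows that $\bigcap_n\mathcal A_n$ has positive probability. ∎

In [1], weak signals favor not-buy cascades for most values of $a$. Proposition 2 shows that revealers at rate $1/n$ reverse this bias for every $a\in(0,1)$ and every $p$. Good items then always succeed, while bad items still succeed with positive probability.

### B. Renewal arrivals

Our general result says that the concealment described after Lemma 1 costs at most a constant factor.

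**Proposition 3.** *For every gap distribution satisfying (1),*
$$c_1\le\inf_{\{\epsilon_n\}}\ \limsup_{n\to\infty}\frac{\mathcal E_n}{\gamma_n}\le c_2,$$
*where $\gamma_n$ is given by (5) and $0<c_1\le c_2<\infty$ depend only on $p$ and $\eta$. The upper bound is achieved by $\epsilon_n=\min(1,C\gamma_n)$ for a suitable $C=C(p,\eta)$.*

*Proof.* See Appendices A and B. ∎

We can now read off which arrival processes allow fast correction.

**Proposition 4.** *Under (1), the optimal order $\gamma_n$ satisfies the following.*

1. *$\gamma_n=\Theta(1/n)$ if and only if the gaps are bounded.*
2. *$\gamma_n=\Theta(1/\sqrt n)$ if and only if the gaps are unbounded and $\sum_t g(t)^2/f(t)<\infty$.*
3. *If $-\log f(t)\sim\lambda t^\beta$ with $\lambda>0$ and $\beta\ge1$, then*
$$\gamma_n=n^{-\xi+o(1)},\qquad \xi=\max\{1/2,\ 1-2^{1-\beta}\}.$$

*Proof.* By (1), the support of $f$ is either $\{1,\dots,t_{\max}\}$ or all positive integers.

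1) As $\epsilon\downarrow0$, $\psi(\epsilon)/\epsilon$ decreases to $\sum_{t:f(t)=0}g(t)$. This is positive exactly when the support is finite. Now use $n\gamma_n=\gamma_n/\psi(\gamma_n)$.

2) Bounded gaps are excluded by part 1. For unbounded gaps, $\psi(\epsilon)/\epsilon^2$ increases to $\sum g^2/f$ as $\epsilon\downarrow0$. Now use $n\gamma_n^2=\gamma_n^2/\psi(\gamma_n)$.

3) Let $s=2^{1-\beta}$. Convexity gives $i^\beta+(t-i)^\beta\ge st^\beta$, with asymptotic equality at $i=\lfloor t/2\rfloor$. Hence $-\log g(t)\sim s\lambda t^\beta$.

Each term of $\psi$ is within a factor 2 of $\min(\epsilon g,\epsilon^2g^2/f)$. For $1\le w\le2$, this minimum is at most $\epsilon^wg^wf^{1-w}$, which is summable when $w(1-s)<1$. So $\psi(\epsilon)=O(\epsilon^w)$ for every $1\le w<1/\xi$.

For $\beta\le2$, the matching lower bound is $\psi(\epsilon)\ge\epsilon^2/2$. For $\beta>2$, choose $t$ with $\lambda t^\beta\sim\log(1/\epsilon)/(1-s)$. Then $f(t)$ and $\epsilon g(t)$ both equal $\epsilon^{1/\xi+o(1)}$, and so does that term of $\psi$. In both cases $\psi(\epsilon)=\epsilon^{1/\xi+o(1)}$, and (5) gives the claim. ∎

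The laws $f(t)\propto e^{-\lambda t^\beta}$ with $\beta\ge1$ satisfy (1), since $f(t+1)\le e^{-\lambda}f(t)$. Lightening the tail from exponential to Gaussian leaves the exponent at $1/2$. Beyond that point, $\psi$ is governed by rare gaps long enough to suggest a refusal, and the exponent rises towards 1. For example, it is $3/4$ at $\beta=3$.

## V. Conclusions and Future Work

With the independent arrivals of [1], a buy cascade is much harder to correct than a not-buy cascade, and the optimal error has order $1/\sqrt n$. For renewal arrivals satisfying (1), the optimal order is set by how well two merged gaps can be told apart from one. Even unbounded gaps of extremely small probability rule out the classical order $1/n$.

Our criterion protects every late agent. The lower bounds make no claim about the time-averaged error, for which a schedule could set $\epsilon_n=1$ in a few publicly known slots. We leave open the exact constant for general renewal arrivals, and the optimal order when (1) fails.

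## Appendix A: Upper bound in Proposition 3

In both appendices, $c$ and $K$ denote positive constants that depend only on $p$ and $\eta$ and may change from line to line.

Let $\epsilon_n=\min(1,C\gamma_n)$, where $C\ge2/(\eta q)$ is fixed in Step 4. The constants in Steps 1–3 do not depend on $C$. Put $\theta=1-q/p$, and let $n_0$ be the least integer with $C\sqrt{2/n_0}\le\theta/4$.

Consider a round starting at $n\ge n_0$, and write $\epsilon=\epsilon_n$. By Lemma 2,
$$\epsilon\le\theta/4,\qquad n\epsilon\ge C,\qquad \frac{n\epsilon}{n+t}\le\epsilon_{n+t}\le\epsilon. \tag{12}$$
Let $t_1$ be the first slot of the round that is not a Y slot. Put $\pi=Q_B(t_1)$, with $\pi=0$ if $t_1=\infty$, and define
$$D=\sum_t\Big(\sqrt{P_G(t)}-\sqrt{P_B(t)}\Big)^2.$$

*Step 1: $\mathbb E_GT\le\mathbb E_BT\le K(1+\pi/\epsilon)$.*

Take any history at a time $m\ge n_0$, and put $\nu=\eta qm\epsilon_m\ge2$. By (1), (3) and (12), slot $m+s$ has a purchase with conditional probability at least $\nu/(m+s)$. In either state, the expected wait for a purchase is therefore at most
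$$\sum_{t\ge0}\Big(1+\frac t{m+1}\Big)^{-\nu}\le1+\frac{m+1}{\nu-1}\le\frac K{\epsilon_m}. \tag{13}$$

A Y slot has a purchase with conditional probability at least $\eta/2$. So $Q_B(t)\le(1-\eta/2)^{t-1}$ for $t\le t_1$, which settles the case $t_1=\infty$. Otherwise it gives $\pi t_1\le K$, and (13) at $m=n+t_1-1$ yields
$$\mathbb E_BT\le K+\frac{K\pi}{\epsilon}\Big(1+\frac{t_1}n\Big)\le K\Big(1+\frac\pi\epsilon\Big).$$
Finally, $\mathbb E_GT\le\mathbb E_BT$ because $Q_G\le Q_B$.

*Step 2: $D\ge c\pi$.*

Assume $t_1<\infty$. By Cauchy–Schwarz, $D\ge(\sqrt{\mathbb P_G[T\in I]}-\sqrt{\mathbb P_B[T\in I]})^2$ for every set $I$. Put $\delta=\eta(\sqrt{p/q}-1)$.

Suppose first that $W_B(t_1)>\delta\bar F(t_1)$. Then $W_B(t_1)\ge\delta\pi/(1+\delta)$, and Lemma 1 gives
$$Q_G(t_1)\le\pi-\theta W_B(t_1)\le(1-c)\pi.$$
Taking $I=[t_1,\infty)$ proves the claim.

Suppose instead that $W_B(t_1)\le\delta\bar F(t_1)$. By (1) and Lemma 1,
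$$u_B(t_1)\le f(t_1)+\delta\bar F(t_1)\le\sqrt{p/q}\;u_G(t_1). \tag{14}$$
If slot $t_1$ is open, then $P_G(t_1)\ge\sqrt{p/q}\,P_B(t_1)$ and $P_B(t_1)\ge q\eta\pi$. Taking $I=\{t_1\}$ proves the claim.

If slot $t_1$ is an N slot, then (14) forces $\ell_n>1$. Slot 1 is then not a Y slot, so $t_1=1$ and $\ell_n>p/q$. Since $u_B\ge u_G$, every slot of the round is an N slot. Let $t=\lfloor1/(2\epsilon)\rfloor$, which lies in $[1/(4\epsilon),n]$, and let $X=\sum_{\tau_j\le t}\epsilon_{n+\tau_j}$. By (1) and (12), $X\le1/2$ and $\mathbb EX\ge\eta/8$. Telescoping the difference of products gives
$$Q_B(t+1)-Q_G(t+1)=\mathbb E\Big[\prod_{\tau_j\le t}(1-q\epsilon_{n+\tau_j})-\prod_{\tau_j\le t}(1-p\epsilon_{n+\tau_j})\Big]\ge(p-q)\,\mathbb E[X(1-X)]\ge c.$$
Taking $I=(t,\infty)$ gives $D\ge c$.

*Step 3: $D\ge c\,\psi(\epsilon)$.*

If $t_1=1$, then $\pi=1$ and Step 2 suffices. Otherwise slot 1 is a Y slot. Then $P_G(1)-P_B(1)\ge\eta(p-q)\epsilon/2$, so $D\ge c\epsilon^2$. Put $M=16/\theta$, and cover the sum defining $\psi(\epsilon)$ by four groups of terms.

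(a) The terms with $g(t)\le Mf(t)$ total at most $M\epsilon^2$.

(b) The terms with $t>n$ total at most $\epsilon\,\mathbb P[\tau_2>n]\le2\epsilon/(\eta n)\le K\epsilon^2$, by Markov's inequality and (12).

(c) The terms with $t_1\le t\le n$, if there are any, total at most $\epsilon\,\mathbb P[\tau_2\ge t_1]$. On $\{\tau_2\ge t_1\}$, at most one refusal is needed for $T\ge t_1$. Hence $\pi\ge(p\epsilon/2)\,\mathbb P[\tau_2\ge t_1]$, and these terms total at most $4\pi$.

(d) The remaining terms have $t<t_1$, $t\le n$ and $g(t)>Mf(t)$. Counting only paths with a single refusal gives $v_B(t)\ge\epsilon g(t)/4$, so $\epsilon f(t)\le\theta v_B(t)/4$. By Lemma 1 and (12), at such $t$,
$$P_B-P_G\ge v_B-v_G-\epsilon(f+v_B)\ge\theta v_B/2.$$
Since $v\mapsto v^2/(f+v)$ is increasing,
$$\Big(\sqrt{P_B}-\sqrt{P_G}\Big)^2\ge\frac{(P_B-P_G)^2}{4P_B}\ge\frac{\theta^2}{16}\,\frac{v_B^2}{f+v_B}\ge\frac{\theta^2}{256}\,\frac{\epsilon^2g^2}{f+\epsilon g}.$$

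Each of the four groups therefore totals at most $KD$.

*Step 4: a supermartingale.*

Steps 1–3 and Lemma 2 give
$$D\ge c(\psi(\epsilon)+\pi)\ge c\,\psi(\epsilon)(1+\pi/\epsilon)\ge c\,\psi(\epsilon)\,\mathbb E_BT\ge cC\,\mathbb E_BT/n.$$
Fix $C$ so large that $D\ge2\,\mathbb E_BT/n$. Using $\sqrt{P_GP_B}\le(P_G+P_B)/2$, we get
$$\mathbb E_G\big[(n+T)\sqrt{\ell_{n+T}}\ \big|\ H_n\big]=\sqrt{\ell_n}\sum_t(n+t)\sqrt{P_G(t)P_B(t)}\le\sqrt{\ell_n}\,\big[n(1-D/2)+\mathbb E_BT\big]\le n\sqrt{\ell_n}.$$
Thus $n\sqrt{\ell_n}$, sampled at the purchases after $n_0$, is a nonnegative $\mathbb P_G$-supermartingale.

Let $\sigma(n)$ be the time of the first purchase after slot $n$. For every $n\ge n_0$, optional stopping, the inequality $\sqrt\ell\le(1+\ell)/2$ and (13) give
$$n\,\mathbb E_G\sqrt{\ell_{\sigma(n)}}\le\mathbb E_G\Big[\sigma(n_0)\sqrt{\ell_{\sigma(n_0)}}\Big]\le\tfrac12\big(\mathbb E_G\sigma(n_0)+\mathbb E_B\sigma(n_0)\big)\le K.$$

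*Step 5: return to a fixed time.*

Fix any $H_n$ with $n\ge n_0$. Let $\alpha_V(t)$ be the probability of a purchase in slot $n+t$, given that there is none in slots $n+1,\dots,n+t-1$. Let $\alpha^-(t)$ and $\alpha^+(t)$ be the smaller and larger of the two values. By (1) and (3), $\alpha^-\ge(\eta q/p)\alpha^+$. A purchase eventually occurs almost surely, so
$$\mathbb E_G\Big[\sqrt{\ell_{\sigma(n)}/\ell_n}\ \Big|\ H_n\Big]\ge\sum_t\alpha^-(t)\prod_{s<t}(1-\alpha^+(s))\ge\frac{\eta q}p.$$
Hence $\mathbb E_G\sqrt{\ell_n}\le K/n$.

Conditioning on an arrival in slot $n+1$ multiplies the error in (10) by at most $1/\eta$, and a Bayesian agent does at least as well as that guess. So $R_{n+1}\le K/n$. By (2) and $\gamma_n\ge1/n$, we conclude that $\mathcal E_n\le c_2\gamma_n$ for large $n$. ∎

## Appendix B: Lower bound in Proposition 3

Let $c_0\in(0,1]$ be a constant to be chosen, and suppose that $\limsup\mathcal E_n/\gamma_n<qc_0$. By (2), there is $m\ge2$ such that $\epsilon_n\le c_0\gamma_n\le1/2$ for all $n\ge m$. Take $\Phi$ from Lemma 3 with $\mu=1$.

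*Step 1: one round.*

Consider a round starting at $n\ge m$ with $Z_n>z_0$. Put $\epsilon=c_0\gamma_n$, which bounds every later revealing probability. Let $t_2$ be the first $t$ with $u_B(t)>\sqrt{p/q}\,u_G(t)$. If there is none, set $t_2=\infty$ and $Q_V(t_2)=0$. Values of $t$ with $u_B(t)=0$ are impossible in both states and are omitted.

By Lemma 1, all slots before $t_2$ are Y slots. Writing $f^{*j}$ for the $j$-fold convolution, we therefore have, for $t\le t_2$,
$$v_B(t)\le\epsilon g(t)+\sum_{j\ge2}\epsilon^jf^{*(j+1)}(t).$$
The map $v\mapsto v^2/(f+v)$ is increasing with slope at most 1. Hence
$$\sum_{t\le t_2}\frac{v_B(t)^2}{u_B(t)}\le\psi(\epsilon)+2\epsilon^2\le5\psi(\epsilon). \tag{15}$$

If $t_2<\infty$, then $f(t_2)\le u_G(t_2)<\sqrt{q/p}\,u_B(t_2)$, so $v_B(t_2)\ge c\,u_B(t_2)$. By Lemma 1 and (15),
$$Q_B(t_2)\le u_B(t_2)/\eta\le K\psi(\epsilon). \tag{16}$$

For $t<t_2$ we have $P_B\ge u_B/2$, $P_G\le u_B$ and $|P_G-P_B|\le v_B+\epsilon u_B$. So $x(t)=P_G(t)/P_B(t)$ lies in $(0,2]$, and
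$$\sum_{t<t_2}P_B(t)(x(t)-1)^2\le4\sum_{t<t_2}\Big(\frac{v_B(t)^2}{u_B(t)}+\epsilon^2u_B(t)\Big)\le K\psi(\epsilon). \tag{17}$$
Also,
$$\sum_{t<t_2}P_B(t)(x(t)-1)=Q_B(t_2)-Q_G(t_2)\ge0. \tag{18}$$

Apply (6) with $z=Z_n$ and $x=x(t)$, multiply by $P_B(t)$, and sum over $t<t_2$. By (16)–(18) and $\psi(\epsilon)\le c_0/n$,
$$\mathbb E_B[\Phi(Z_{n+T});\,T<t_2\mid H_n]\ge(1-Kc_0/n)\,\Phi(Z_n). \tag{19}$$
This $K$ does not depend on $c_0$, so we may fix $c_0$ with $Kc_0\le1/4$.

*Step 2: many rounds.*

Let $\sigma_j\ge j$ be the time of the $j$th purchase. For $j\ge m$, let $\mathcal A_j$ be the following event: the first $m$ slots contain purchases, and each of the next $j-m$ rounds has $T<t_2$ and ends with $Z>z_0$. By (4), $\mathbb E_B[\Phi(Z_m);\mathcal A_m]>0$. Iterating (19), and using that $\Phi$ is bounded and nonpositive on $(0,z_0]$, gives
$$\mathbb P_B[\mathcal A_j]\ge c'\prod_{i=m}^{j-1}\Big(1-\frac1{4i}\Big)\ge c''j^{-1/4},$$
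where $c',c''>0$ do not depend on $j$.

On $\mathcal A_{2j}$, all slots from $m+1$ to $\sigma_{2j}$ are Y slots. Each Y slot has a purchase with conditional probability at least $\eta/2$. With $L=\lceil5/\eta\rceil$, it follows that
$$\mathbb P_B[\mathcal A_{2j},\ \sigma_{2j}>Lj]\le\mathbb P[\mathrm{Bin}(Lj-m,\eta/2)<2j],$$
which is exponentially small in $j$.

On the rest of $\mathcal A_{2j}$, slots $j,\dots,Lj$ contain at least $j$ purchases, all of them wrong when $V=B$. The expected number of wrong actions in these slots is at most $\sum_{n=j}^{Lj}\mathcal E_n$. Hence
$$\sum_{n=j}^{Lj}\mathcal E_n=\Omega(j^{3/4}).$$
But $\mathcal E_n=O(\gamma_n)=O(n^{-1/2})$ makes this sum $O(j^{1/2})$. This contradiction proves the lower bound with $c_1=qc_0$. ∎

## References

[1] T. N. Le, V. G. Subramanian, R. A. Berry, "Bayesian Learning with Random Arrivals," *IEEE ISIT*, 2018.

[2] S. Bikhchandani, D. Hirshleifer, I. Welch, "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *J. Polit. Econ.*, vol. 100, pp. 992–1026, 1992.

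[3] A. Banerjee, "A Simple Model of Herd Behavior," *Quart. J. Econ.*, vol. 107, pp. 797–817, 1992.

[4] Y. Peres, M. Z. Rácz, A. Sly, I. Stuhl, "How Fragile Are Information Cascades?" *Ann. Appl. Probab.*, vol. 30, 2020. arXiv:1711.04024.

[5] W. Huleihel, O. Shayevitz, "Sharp Thresholds of the Information Cascade Fragility Under a Mismatched Model," arXiv:2006.04117, 2020.

[6] Y. Cheng, W. Hann-Caruthers, O. Tamuz, "A Deterministic Protocol for Sequential Asymptotic Learning," *IEEE ISIT*, 2018.

[7] A. Guarino, H. Harmgart, S. Huck, "Aggregate Information Cascades," *Games Econ. Behav.*, vol. 73, 2011.

[8] H. Herrera, J. Hörner, "Biased Social Learning," *Games Econ. Behav.*, vol. 80, 2013.

[9] T. N. Le, V. G. Subramanian, R. A. Berry, "Information Cascades With Noise," *IEEE TSIPN*, vol. 3, no. 2, pp. 239–251, 2017.

[10] P. Poojary, R. Berry, "Impact of Fake Agents on Information Cascades," arXiv:2005.05518, 2020.

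[11] Z. Zhang, E. K. P. Chong, A. Pezeshki, W. Moran, "Hypothesis Testing in Feedforward Networks with Broadcast Failures," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013.

[12] Z. Zhao, "Social Learning against Garbling," arXiv:2608.16599, 2026.

[13] S. Kakutani, "On Equivalence of Infinite Product Measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[14] T. T. Cai, Y. Wu, "Optimal Detection for Sparse Mixtures," arXiv:1211.2265, 2012.

[15] J. G. Ligo, G. V. Moustakides, V. V. Veeravalli, "Detecting Sparse Mixtures: Rate of Decay of Error Probability," arXiv:1509.07566, 2015.
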